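# A short proof of the biconjugation theorem for e-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz and Vicente-Pérez showed that a proper e-convex function on a locally convex space is the supremum of its e-affine minorants, and so equals its second c-conjugate. We read this result directly from the system of strict inequalities that defines the epigraph. The same argument gives their formulas for the e-convex hull of a function that has a proper e-convex minorant.

*Keywords:* Evenly convex function; e-affine minorant; Strict linear inequalities; Generalized conjugation

## 1. Introduction

Intersections of open halfspaces are known as *evenly convex*, or *e-convex*, sets. The notion goes back to Fenchel [4]. Functions with an e-convex epigraph, also called *e-convex*, were studied by Rodríguez and Vicente-Pérez [8]. Martínez-Legaz and Vicente-Pérez [5] found a conjugation $f\mapsto f^c$ adapted to these functions and proved the counterpart of the Fenchel–Moreau theorem for it: if $f$ has a proper e-convex minorant, then its e-convex hull satisfies

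$$\operatorname{eco}f=\sup\mathcal E_f=\sup\mathcal H_f=\sup\mathcal C_f=f^{cc'}.\tag{1}$$

Here $\mathcal E_f$, $\mathcal H_f$ and $\mathcal C_f$ are three families of elementary minorants of $f$, recalled in Definition 2. In particular, $f=f^{cc'}$ whenever $f$ is proper and e-convex. This theorem underlies duality in evenly convex optimization [2,3].

The purpose of this note is to simplify its proof. The approach of [5], which Fajardo [1, Section 3] carries over to set-valued functions, starts from $\mathcal H_f$. As written out in [1], it first shows that $\mathcal H_f=\mathcal H_{\operatorname{eco}f}$. It then separates a point from an epigraph to prove that $\mathcal H_f\ne\emptyset$. A second separation argument, in which vertical hyperplanes have to be excluded, gives $f=\sup\mathcal H_f$ for proper e-convex $f$. Finally it passes to $\mathcal C_f$, and decomposes each member of $\mathcal C_f$ to reach $\mathcal E_f$.

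We replace these steps by one observation. An e-convex epigraph is given by a system of strict inequalities, which after rescaling have the form $a(x)<\lambda$ or $b(x)<0$. Solving the system for $\lambda$ expresses a proper e-convex function as a supremum of e-affine functions, one for each pair $(a,b)$. No point has to be separated, and the families $\mathcal H_f$ and $\mathcal C_f$ are not needed for biconjugation. Their suprema simply lie between $\sup\mathcal E_f$ and $\operatorname{eco}f$. Section 2 contains this argument, and Section 3 restates the outcome in terms of conjugates. The e-support function, the other subject of [5], is not treated here.

The ingredients have precedents. Sorting the halfspaces that contain an epigraph into vertical and nonvertical ones is the first step of the classical proof for closed convex functions [7, Theorem 12.1]. There the vertical ones must then be eliminated, whereas here they are kept. The statement of Proposition 1 is in substance the representation of Volle, Martínez-Legaz and Vicente-Pérez [9] by affine functions and valley functions of open halfspaces. Lemma 5 is a standard fact in Moreau's theory of conjugation [6]. The contribution of this note is the short route to (1), and none of these results is assumed. The comparison above rests on [1] and on the opening part of [5], and the theorem is taken in the form in which [1,3] report it. The remaining proofs in [5], and those in [2,9], were not available for comparison.

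In what follows, $X$ is a real locally convex space with topological dual $X^*\neq\{0\}$ and duality product $\langle\cdot,\cdot\rangle$. We write $\mathcal A$ for the set of continuous affine functions $X\to\mathbb R$, constants included, and $[b<0]:=\{x\in X: b(x)<0\}$ for $b\in\mathcal A$. The whole space and the empty set are e-convex. Hence the e-convex subsets of $X$ and of $X\times\mathbb R$ are exactly the solution sets of systems

$$b_i(x)<0\quad(i\in I)\qquad\text{and}\qquad a_i(x)<s_i\lambda\quad(i\in I),$$

respectively, where $a_i,b_i\in\mathcal A$, $s_i\in\mathbb R$, and $I$ may be empty. The smallest e-convex set containing $C\subset X$ is $\operatorname{eco}C$. The indicator $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. We put $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$, $\sup\emptyset:=-\infty$ and $\inf\emptyset:=+\infty$.

For $f:X\to\overline{\mathbb R}$, let

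$$\operatorname{epi}f:=\{(x,\lambda)\in X\times\mathbb R: f(x)\le\lambda\},\qquad \operatorname{dom}f:=\{x: f(x)<+\infty\},\qquad M_f:=\operatorname{eco}(\operatorname{dom}f).$$

The function $f$ is *proper* if $\operatorname{dom}f\ne\emptyset$ and $f>-\infty$ everywhere. A supremum of e-convex functions is e-convex, because its epigraph is the intersection of theirs. Thus $f$ has a largest e-convex minorant, denoted $\operatorname{eco}f$.

## 2. Characterizations of e-convex functions

We begin by solving the system that defines the epigraph.

**Proposition 1.** *A function $f:X\to\overline{\mathbb R}$ is e-convex if and only if there are sets $A,B\subset\mathcal A$, possibly empty, such that*

$$f(x)=\begin{cases}\sup_{a\in A}a(x)&\text{if } b(x)<0\text{ for all }b\in B,\\ +\infty&\text{otherwise.}\end{cases}\tag{2}$$

**Proof.** If (2) holds, then $\operatorname{epi}f$ is the solution set of the strict inequalities $b(x)<0$ and $a(x)-\varepsilon<\lambda$, with $b\in B$, $a\in A$ and $\varepsilon>0$. So $f$ is e-convex.

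Conversely, let $\operatorname{epi}f$ be the solution set of $a_i(x)<s_i\lambda$ $(i\in I)$. If $f\equiv+\infty$, take $A=B=\{0\}$. Otherwise, fixing $x\in\operatorname{dom}f$ and letting $\lambda\to+\infty$ shows that every $s_i\ge0$. With $A:=\{a_i/s_i: s_i>0\}$ and $B:=\{a_i:s_i=0\}$, we have, for all $(x,\lambda)\in X\times\mathbb R$,

$$f(x)\le\lambda\quad\Longleftrightarrow\quad a(x)<\lambda\ \text{ for all }a\in A\quad\text{and}\quad b(x)<0\ \text{ for all }b\in B.$$

For fixed $x$, the infimum of the real numbers $\lambda$ satisfying the left side is $f(x)$. The infimum of those satisfying the right side is the right-hand side of (2). $\square$

The elementary functions of [5] are those in which $A$ has a single element.

**Definition 2.** For $C\subset X$, a function $a+\delta_C$ with $a\in\mathcal A$ is called *$C$-affine*. It is called *e-affine* if $C=[b<0]$ for some $b\in\mathcal A$. Given $f:X\to\overline{\mathbb R}$, we denote by

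- $\mathcal E_f$ the set of its e-affine minorants;
- $\mathcal H_f$ the set of its $M_f$-affine minorants;
- $\mathcal C_f$ the set of its minorants that are $C$-affine for some e-convex set $C$.

Both $\mathcal E_f$ and $\mathcal H_f$ are contained in $\mathcal C_f$, and every member of $\mathcal C_f$ is e-convex by Proposition 1.

**Theorem 3.** *If $f:X\to\overline{\mathbb R}$ has a proper e-convex minorant, then*

$$\operatorname{eco}f=\sup\mathcal E_f=\sup\mathcal H_f=\sup\mathcal C_f.$$

**Proof.** Write $\operatorname{eco}f$ in the form (2). We may take $B\neq\emptyset$, by adding the constant $-1$ to it. We may also take $A\ne\emptyset$. Indeed, $\operatorname{eco}f>-\infty$ by hypothesis, so if $A$ is empty the first case of (2) never occurs, and $A$ can be replaced by $\{0\}$. With both sets nonempty, (2) says that

$$\operatorname{eco}f=\sup_{(a,b)\in A\times B}\big(a+\delta_{[b<0]}\big).$$

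Each function under the supremum is e-affine and lies below $\operatorname{eco}f\le f$. This proves the first inequality in

$$\operatorname{eco}f\le\sup\mathcal E_f\le\sup\mathcal H_f\le\sup\mathcal C_f\le\operatorname{eco}f.$$

For the second, let $a+\delta_{[b<0]}\le f$. Then $a\le f$ and $\operatorname{dom}f\subset[b<0]$. Hence $\operatorname{dom}f\subset M_f\subset[b<0]$, and therefore $a+\delta_{[b<0]}\le a+\delta_{M_f}\le f$. The last two inequalities hold because $\mathcal H_f\subset\mathcal C_f$ and $\mathcal C_f$ consists of e-convex minorants of $f$. $\square$

**Corollary 4.** *Let $f:X\to\overline{\mathbb R}$, and let $\mathcal F$ be any one of $\mathcal E_f$, $\mathcal H_f$, $\mathcal C_f$. Then:*

(i) *$\mathcal F\neq\emptyset$ if and only if $f$ has a proper e-convex minorant.*

(ii) *$f=\sup\mathcal F$ if and only if $f$ is proper and e-convex, or $f\equiv+\infty$, or $f\equiv-\infty$.*

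**Proof.** (i) If $a+\delta_C\in\mathcal F$, then $a$ is a proper e-convex minorant of $f$. Conversely, if there is such a minorant, Theorem 3 gives $\sup\mathcal F=\operatorname{eco}f>-\infty$, so $\mathcal F\neq\emptyset$.

(ii) The function $\sup\mathcal F$ is e-convex. It is identically $-\infty$ if $\mathcal F=\emptyset$, and nowhere $-\infty$ otherwise. This proves necessity. If $f$ is proper and e-convex, or $f\equiv+\infty$, then Theorem 3 applies and $\operatorname{eco}f=f$. If $f\equiv-\infty$, then $\mathcal F=\emptyset$ and again $f=\sup\mathcal F$. $\square$

## 3. Conjugacy for e-convex functions

The conjugation scheme of [5] uses the set $W:=X^*\times X^*\times\mathbb R$ and the coupling

$$c\big(x,(x^*,u^*,\alpha)\big):=\begin{cases}\langle x,x^*\rangle&\text{if }\langle x,u^*\rangle<\alpha,\\+\infty&\text{otherwise.}\end{cases}$$

Thus the e-affine functions are exactly the functions $c(\cdot,w)-\beta$ with $w\in W$ and $\beta\in\mathbb R$. The conjugates of $f:X\to\overline{\mathbb R}$ and $g:W\to\overline{\mathbb R}$ are

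$$f^c(w):=\sup_{x\in X}\{c(x,w)-f(x)\},\qquad g^{c'}(x):=\sup_{w\in W}\{c(x,w)-g(w)\},$$

with the convention $(+\infty)-(+\infty)=-\infty$. We write $f^{cc'}:=(f^c)^{c'}$.

**Lemma 5.** *For every $f:X\to\overline{\mathbb R}$, one has $f^{cc'}=\sup\mathcal E_f$.*

**Proof.** For $p\in\mathbb R\cup\{+\infty\}$ and $q\in\overline{\mathbb R}$, with $\beta$ ranging over $\mathbb R$, we have

$$p-q\le\beta\iff p-\beta\le q,\qquad\text{and}\qquad p-q=\sup_{\beta\ge q}\,(p-\beta).$$

Both rules are clear for finite $p$. For $p=+\infty$ they hold because $p-q$ is $-\infty$ when $q=+\infty$, and is $+\infty$ otherwise. By the first rule, $f^c(w)\le\beta$ if and only if $c(\cdot,w)-\beta\le f$. By the second,

$$f^{cc'}=\sup\{c(\cdot,w)-\beta:\ w\in W,\ \beta\in\mathbb R,\ f^c(w)\le\beta\}=\sup\mathcal E_f.\qquad\square$$

**Theorem 6.** *Let $f:X\to\overline{\mathbb R}$.*

(i) *If $f$ has a proper e-convex minorant, then (1) holds. In particular, $f^{cc'}=\operatorname{eco}f$.*

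(ii) *$f^{cc'}=f$ if and only if $f$ is proper and e-convex, or $f\equiv+\infty$, or $f\equiv-\infty$. In particular, a function that does not take the value $-\infty$ is e-convex if and only if $f^{cc'}=f$.*

**Proof.** Combine Lemma 5 with Theorem 3 and Corollary 4(ii). $\square$

**Remark 7.** The hypothesis in Theorem 6(i) cannot be dropped. On $X=\mathbb R$, let $f(0)=-\infty$ and $f(x)=+\infty$ for $x\ne0$. Its epigraph $\{0\}\times\mathbb R$ is e-convex, so $\operatorname{eco}f=f$. But $\mathcal E_f=\emptyset$, and hence $f^{cc'}\equiv-\infty$.
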